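# Sub-ballistic Transport in the Anderson Model via Relative Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Anderson model describes a quantum particle on $\mathbb Z^d$ in an independent, identically distributed random potential. Without disorder, the mean square displacement grows like $t^2$. With disorder it is expected to grow at most linearly. To our knowledge, outside the regimes of pure point spectrum, it has not been shown to be even $o(t^2)$.

We prove that the mean square displacement is $o(t^2)$ in every dimension and for every non-constant potential, including Bernoulli potentials. It is $O(t^2(\log t)^{-1/4})$ for bounded densities with compact support. It is $O(t^{2-\kappa})$, with $\kappa>0$, for a class of smooth densities that contains every Gaussian. The proof turns a rank-one perturbation analysis into a wavelet lower bound.

## 1 Introduction

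Waves in a periodic medium travel at constant speed. Anderson [1] proposed that a random potential changes this behavior. At strong disorder the particle is known to remain localized. At weak disorder in dimension $d\ge3$ it is expected to diffuse, and proving this is one of the problems on Simon's list [2].

A more basic question is whether weak disorder rules out ballistic motion. The difficulty is that nothing is assumed about the spectral type, and there is no spectral gap. At time $t$ the relevant spectral filters have width $1/t$. The usual bound on the effect of an additive perturbation on such a filter grows like $t$, and is of no use for long times.

Gama, Bruna and Ribeiro [3] met a similar obstacle for graph scattering transforms. They write a perturbation of a graph operator $S$ in the relative form $S+E^*S+SE$ and measure it by $\|E\|$. When the perturbation is close to a dilation, the first-order response of a filter $h$ is governed by $\lambda h'(\lambda)$. Neither the size of the graph nor its spectral gaps enter this term.

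Similar expressions appear here in a lower bound. Transport up to time $t$ is measured by a low-pass filter $h$ applied to the velocity. Its response to a dilation of time is the wavelet $-\lambda h'(\lambda)$, which measures how much the past and future displacements differ. Changing the potential at one site is an exact relative perturbation of the future position operator, with $\|E\|\le2$ at every time scale. Its effect cannot cancel against the effect on the past position. The wavelet output therefore cannot be small, and the averaged velocity must decrease from each time scale to the next.

Section 2 reviews earlier work. Section 3 defines the model (Sec. 3.1) and the filters (Sec. 3.2). Section 4 gives the perturbation model (Prop. 2), the wavelet lower bound (Prop. 3) and the transport bounds (Theorems 1–3). Section 5 draws two consequences and Section 6 concludes. The proofs are in the appendices.

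## 2 Related Work

Simon [4] proved that pure point spectrum excludes ballistic motion. No power saving follows from that hypothesis alone [5]. Under regularity assumptions on the potential, the displacement is bounded in dimension one, at strong disorder, and at extreme energies [6, 7]. At weak coupling $\varepsilon$, diffusive behavior has been established up to times of order $\varepsilon^{-2-c}$ [8, 9]. Those results do not address $t\to\infty$ at fixed coupling. Diffusion for all times is known for potentials that fluctuate in time [10]. On regular trees, weak static disorder does allow ballistic motion [11, 12]. This comparison covers the work known to us, which runs through 2025.

The closest argument in spirit is Kotani's [13]. In one dimension, absolutely continuous spectrum forces an ergodic operator to be reflectionless, which independence forbids. Our Proposition 3 plays a similar role in any dimension.

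We also use several standard tools:

- the velocity correlation measure [14, 15];
- rank-one unitary perturbations and spectral averaging [16, 17];
- Lloyd's Cauchy average [18] and a fractional moment bound of the kind used in [7];
- the Landauer bound on transmission by the number of channels [19].

## 3 Transport as graph filtering

### 3.1 The Anderson model

Let $A$ be the adjacency operator of $\mathbb Z^d$, $d\ge1$. Let $V$ be multiplication by independent real random variables $v_x$ with common law $w$. When the law has a density, we denote it by $w(s)$. The operator $H=A+V$ is self-adjoint on the domain of $V$. The mean square displacement is

$$r^2(t)=\mathbb E\sum_x|x|^2\,|\langle\delta_x,e^{-itH}\delta_0\rangle|^2. \tag{1}$$

One always has $r^2(t)\le2dt^2$, with equality for a constant potential.

Inner products are antilinear in the first argument, and a bar denotes entrywise conjugation. The operator $ab^{\mathsf T}$ has entries $a(x)b(y)$, and $a^{\mathsf T}b=\sum_x a(x)b(x)$.

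Let $X$ be multiplication by $x_1$, and let $J=i[A,X]$ be the velocity. Then $\|J\|=2$ and $\|J\delta_0\|^2=2$. Put $z=\xi+i\eta$ with $\eta>0$, and $G=(H-z)^{-1}$. Since $H$ is real, $\overline G=G^*$. The resolvent and the evolution preserve $\operatorname{dom}X$, and

$$[X,G]=-iGJG,\qquad e^{itH}Xe^{-itH}=X+\int_0^te^{iuH}Je^{-iuH}\,du. \tag{2}$$

We use the local quantities

$$g=G\delta_0,\qquad \rho=\operatorname{Im}G(0,0)=\eta\|g\|^2,\qquad M=\eta^2\frac{\|Xg\|^2}{\|g\|^2},\qquad q=\rho M. \tag{3}$$

Here $\rho$ is a local density of states, with $\int\rho\,d\xi=\pi$. The variable $M$ is a squared speed over the time $1/\eta$. Since $Xg=-iGJg$, we have $M\le4$.

### 3.2 Velocity filters and wavelets

A random operator is *covariant* if translating the potential conjugates it by the same translation. Let $\mathcal K$ be the completion of the uniformly bounded covariant operators in the norm $\|B\|_{\mathcal K}^2=\mathbb E\|B\delta_0\|^2$. Translation invariance gives $\|B^*\|_{\mathcal K}=\|B\|_{\mathcal K}$.

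Left and right multiplication by the spectral projections of $H$ are commuting projection-valued measures on $\mathcal K$ [14]. Every bounded Borel function $k(\lambda,\lambda')$ therefore acts on $\mathcal K$. We write this action as $B\mapsto k[B]$. A product $k_1(\lambda)k_2(\lambda')$ acts by $B\mapsto k_1(H)Bk_2(H)$. The spectral measure $\mu$ of $J$ has mass $2$ and satisfies

$$\|k[J]\|_{\mathcal K}^2=\int|k|^2\,d\mu. \tag{4}$$

Let $\sigma$ be the image of $\mu$ under $\nu=\lambda-\lambda'$. Define a low-pass filter, its wavelet and its output by

$$h(\lambda)=\frac1{1+\lambda^2},\qquad \psi(\lambda)=-\lambda h'(\lambda)=\frac{2\lambda^2}{(1+\lambda^2)^2},\qquad F(\eta)=\int h\Big(\frac\nu{2\eta}\Big)\,\sigma(d\nu). \tag{5}$$

The filter is integral Lipschitz in the sense of [3], since $|\lambda h'(\lambda)|\le1/2$.

**Proposition 1 (Dilation response).** *For all $t,\eta>0$,*

$$r^2(t)\le2d\,t^2F(1/t), \tag{6}$$

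$$\int\mathbb E q\,d\xi=\frac\pi2F(\eta), \tag{7}$$

$$\eta F'(\eta)=\int\psi\Big(\frac\nu{2\eta}\Big)\,\sigma(d\nu). \tag{8}$$

*Moreover, $\eta F'(\eta)\to0$ as $\eta\to0$.*

Thus $F$ becomes insensitive to dilations at long times. Our task is to show that this can happen only if $F$ itself becomes small.

## 4 Response to perturbations

### 4.1 Perturbation model

The Cayley filter $U=(H-\bar z)G=1+2i\eta G$ is unitary. It plays the role of evolution for a time of order $1/\eta$, at energies near $\xi$. The difference between the future and past displacements is

$$K=(U^*XU-X)-(X-UXU^*)=2\eta\,(G^*JG-GJG^*), \tag{9}$$

where the second equality follows from (2).

**Proposition 2 (Relative perturbation).** *Fix $z$ and all potentials except $s=v_0$. There are a unit vector $e\in\operatorname{dom}X$, a number $\Sigma$ with $\operatorname{Im}\Sigma>0$, and a self-adjoint operator $S$, all independent of $s$, such that $g\in\mathbb Ce$ and $G(0,0)=1/(s-\Sigma)$. With*

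$$\alpha(s)=\frac{s-\overline\Sigma}{s-\Sigma},\qquad E=(\alpha(s)-1)\,\bar e\,e^{\mathsf T},\qquad \theta=\frac{\eta\,|\partial_z\Sigma|}{\operatorname{Im}\Sigma}, \tag{10}$$

*we have, on $\operatorname{dom}X$,*

$$U^*XU=S+E^*S+SE+E^*SE. \tag{11}$$

*Put $m=\langle e,Xe\rangle$. There are $b,c\in\mathbb C$, independent of $s$, with $|c|\le\theta$ and*

$$\|K\bar e\|\ge\big|\alpha(s)+b+c\,\overline{\alpha(s)}\big|\;\|(X-m)e\|. \tag{12}$$

Since $|\alpha|=1$, the error operator has norm at most $2$, however small $\eta$ is. Note also that $M=\eta^2\|Xe\|^2$ does not depend on $v_0$.

**Remark 1.** Equation (11) is the perturbation model of [3] with its quadratic term retained. Here $E$ has rank one and is not close to a multiple of the identity. We therefore compute the response exactly, and do not invoke the estimates of [3].

### 4.2 A lower bound on the wavelet output

As a function of $s$, the local density is $\rho(s)=\operatorname{Im}\Sigma/|s-\Sigma|^2$. Define

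$$\rho_w=\int\rho(s)\,w(ds),\qquad \gamma=\inf_{b\in\mathbb C,\ |c|\le\theta}\int|\alpha+b+c\bar\alpha|^2\rho(s)\,w(ds). \tag{13}$$

Both are independent of $v_0$. We have $0\le\gamma\le\rho_w$ and $\mathbb Eq=\mathbb E[\rho_wM]$. The number $\gamma$ measures how much the disorder at one site spreads the phase $\alpha$.

**Proposition 3 (Wavelet lower bound).** *For every law $w$ and every $\eta>0$,*

$$\int\mathbb E[\gamma M]\,d\xi\le17\pi\,\eta F'(\eta). \tag{14}$$

The constant depends on neither the dimension nor the scale. The left sides of (7) and (14) differ only in that $\rho_w$ is replaced by $\gamma$.

### 4.3 Transport bounds

**Theorem 1 (Absence of ballistic transport).** *Let $d\ge1$, and let $w$ be any probability law on $\mathbb R$ that is not a point mass. Then $F(\eta)\to0$ as $\eta\to0$, and*

$$\lim_{t\to\infty}\frac{r^2(t)}{t^2}=0.$$

No regularity or moment assumption is needed, and there is no average over time. A bounded density gives a rate.

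**Theorem 2 (Logarithmic rate).** *If $w$ has a bounded density with compact support, there is $C=C(d,w)$ such that*

$$r^2(t)\le C\,t^2(\log t)^{-1/4}\qquad(t\ge2).$$

This covers the uniform distribution on any interval. For a power law we assume

$$w\in C^2(\mathbb R),\qquad w>0,\qquad w(s)+|w''(s)|\le C_w(1+s^2)^{-2}. \tag{15}$$

Every Gaussian density satisfies (15), however small its variance.

**Proposition 4 (Comparison of weights).** *Under (15), there is $C=C(d,w)$ such that, for all $\xi\in\mathbb R$ and $0<\eta\le1$,*

$$\mathbb Eq\le C\,\mathbb E[\gamma M]+C\eta^2\,\mathbb E\rho.$$

Up to an error of order $\eta^2$, the output $F$ now loses a fixed fraction of its value whenever the time scale doubles.

**Theorem 3 (Power law).** *Under (15), there is $\kappa=\kappa(d,w)\in(0,1]$ such that $F(\eta)\le3\eta^\kappa$ for $\eta\le1$, and*

$$r^2(t)\le6d\,t^{2-\kappa}\qquad(t\ge1).$$

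**Remark 2.** There is no conflict with ballistic motion on trees [11, 12]. The proof needs the velocity to be covariant. This holds for a coordinate of $\mathbb Z^d$, but fails for the distance to the root of a tree.

## 5 Consequences

**Zero Drude weight.** An atom of $\sigma$ at zero is the source of a zero-frequency atom in the conductivity measure [15]. Since $h\ge1/2$ on $[-1,1]$,

$$\sigma([-\nu,\nu])\le2F(\nu/2).$$

Hence $\sigma(\{0\})=0$ for every non-constant potential. Under (15), $\sigma([-\nu,\nu])\le6\nu^\kappa$ for $0<\nu\le1$.

**An almost sure bound.** Assume (15), and let $D(t)=\big\||x|e^{-itH}\delta_0\big\|$. By (2), $D$ is $2\sqrt d$-Lipschitz. For $t_k=k^{4/\kappa}$, Theorem 3 gives

$$\mathbb P\big(D(t_k)>t_k/k\big)\le6d\,k^{-2}.$$

Also $t_{k+1}-t_k=O(t_k/k)$. The Borel–Cantelli lemma yields $D(t)=O(t^{1-\kappa/4})$ almost surely.

## 6 Conclusions

Changing one potential is a relative perturbation whose size is bounded at all time scales. This gives a lower bound on the response of the velocity filter to a dilation of time. It follows that no non-constant i.i.d. potential on $\mathbb Z^d$ allows ballistic growth of the mean square displacement, and that Gaussian potentials give a power saving. We do not obtain the conjectured diffusive bound $r^2(t)=O(t)$, nor a power saving for uniform or Bernoulli potentials.

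---

# Supplementary Materials

## A Proof of Proposition 1: Dilation response

By lattice symmetry, (2), (4) and $X\delta_0=0$,

$$r^2(t)=d\int\Big|\int_0^te^{iu\nu}du\Big|^2\sigma(d\nu)=d\,t^2\int\frac{\sin^2(\nu t/2)}{(\nu t/2)^2}\,\sigma(d\nu).$$

Since $\sin^2\lambda/\lambda^2\le2h(\lambda)$, this gives (6).

Put $p=|\lambda-z|^{-2}$ and $p'=|\lambda'-z|^{-2}$. The convolution formula for Poisson kernels reads

$$\int pp'\,d\xi=\frac{2\pi}{\eta(\nu^2+4\eta^2)}. \tag{16}$$

By (2)–(4), $\mathbb Eq=\eta^3\|GJG\|_{\mathcal K}^2=\eta^3\int pp'\,d\mu$. Integrating in $\xi$ gives (7).

Differentiating (5) gives (8). The function $\psi$ is bounded and vanishes at zero and at infinity. Dominated convergence therefore gives $\eta F'(\eta)\to0$. ∎

## B Proof of Proposition 2: Relative perturbation

Let $G^\circ$ be the resolvent of the restriction of $H$ to $\mathbb Z^d\setminus\{0\}$, extended by zero. Set

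$$a=\delta_0-G^\circ A\delta_0,\qquad \Sigma=z+\langle A\delta_0,G^\circ A\delta_0\rangle,\qquad e=a/\|a\|.$$

The Schur complement formula gives

$$G=G^\circ+\frac{aa^{\mathsf T}}{s-\Sigma},\qquad g=\frac a{s-\Sigma}.$$

In particular $e\in\operatorname{dom}X$. Also $\operatorname{Im}\Sigma=\eta\|a\|^2$ and $\partial_z\Sigma=a^{\mathsf T}a$, so $\theta=|e^{\mathsf T}e|\le1$.

The operator $W=1+2i\eta G^\circ$ is unitary, and $U=W+(\alpha-1)ee^{\mathsf T}$. Hence $W$ and $W^*$ preserve $\operatorname{dom}X$. From $UG^*=G$ we get $U\bar g=g$, that is, $U\bar e=\alpha e$. It follows that $W\bar e=e$ and

$$U=W(1+E).$$

This proves (11) with $S=W^*XW$.

Let $P=\bar e\,e^{\mathsf T}$, the orthogonal projection onto $\bar e$. Then $1+E=(1-P)+\alpha P$. Define

$$u=(1-P)S\bar e=W^*(X-m)e.$$

This vector is orthogonal to $\bar e$ and has norm $\|(X-m)e\|$. Expanding (11) gives

$$U^*XU=PSP+(1-P)S(1-P)+\alpha\,ue^{\mathsf T}+\bar\alpha\,\bar e\,\bar u^{\mathsf T}.$$

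Because $\overline U=U^*$, the operator $UXU^*$ is the entrywise conjugate of this expression. Therefore

$$K=K_0+\alpha\,(ue^{\mathsf T}+eu^{\mathsf T})+\bar\alpha\,(\bar e\,\bar u^{\mathsf T}+\bar u\,\bar e^{\mathsf T}),$$

with $K_0$ independent of $s$. Thus $\langle u,K\bar e\rangle=c_0+c_1\alpha+c_{-1}\bar\alpha$, where the coefficients are independent of $s$ and

$$c_1=\|u\|^2+|\langle e,u\rangle|^2\ge\|u\|^2,\qquad |c_{-1}|=|\langle u,\bar u\rangle\langle e,\bar e\rangle|\le\theta\|u\|^2.$$

If $u=0$, (12) is trivial. Otherwise take $b=c_0/c_1$ and $c=c_{-1}/c_1$, and use $\|K\bar e\|\ge|\langle u,K\bar e\rangle|/\|u\|$. ∎

## C Proof of Proposition 3: Wavelet lower bound

By (9), $K=k[J]$ with

$$k=2\eta\Big(\frac1{(\lambda-\bar z)(\lambda'-z)}-\frac1{(\lambda-z)(\lambda'-\bar z)}\Big)=4i\eta^2\nu\,pp'.$$

Define

$$N(z)=\frac2\eta\int\frac{|k|^2}{p+p'}\,d\mu.$$

We have

$$\frac{pp'}{p+p'}=\frac1{|\lambda-z|^2+|\lambda'-z|^2}\le\frac2{\nu^2+4\eta^2}.$$

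Together with (16) and (8), this gives

$$\int N\,d\xi\le\int\frac{128\pi\eta^2\nu^2}{(\nu^2+4\eta^2)^2}\,\sigma(d\nu)=16\pi\,\eta F'(\eta). \tag{17}$$

We split $M=\eta^2\|(X-m)e\|^2+\eta^2m^2$ and bound the two parts by $N$.

**The variance.** We have $\eta^3\|KG^*\delta_0\|^2=\eta^2\rho\|K\bar e\|^2$. Apply (12), average over $v_0$, and then average over the other potentials:

$$\mathbb E\big[\gamma\,\eta^2\|(X-m)e\|^2\big]\le\eta^3\|KG^*\|_{\mathcal K}^2\le\eta\int|k|^2d\mu\le N. \tag{18}$$

The last step uses $p+p'\le2\eta^{-2}$.

**The mean.** Put $\varphi=\eta m$, a real random variable with $|\varphi|\le2$. Let $\Phi$ be the covariant multiplication operator whose value at the origin is $\varphi$. The first expression in (9) gives

$$K(0,0)=8\eta^2\langle g,Xg\rangle=8\rho\varphi.$$

Hence $\langle\Phi,K\rangle_{\mathcal K}=8\,\mathbb E[\rho\varphi^2]$. On the other hand,

$$\big\|\sqrt{p+p'}\,[\Phi]\big\|_{\mathcal K}^2=\|G\Phi\|_{\mathcal K}^2+\|\Phi G^*\|_{\mathcal K}^2=\frac2\eta\,\mathbb E[\rho\varphi^2].$$

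Write $k$ as the product of the bounded functions $\sqrt{p+p'}$ and $k/\sqrt{p+p'}$. The Cauchy–Schwarz inequality in $\mathcal K$ gives

$$64\,\big(\mathbb E[\rho\varphi^2]\big)^2\le\mathbb E[\rho\varphi^2]\,N.$$

Since $\varphi$ does not depend on $v_0$ and $\gamma\le\rho_w$,

$$\mathbb E[\gamma\,\eta^2m^2]\le\mathbb E[\rho\varphi^2]\le N/64. \tag{19}$$

Add (18) and (19), integrate in $\xi$, and apply (17). ∎

## D Proof of Theorem 1: Absence of ballistic transport

Fix $I=[-L,L]$, and let $\Omega$ be the underlying probability space. Throughout, $\eta\le1$.

**Step 1: $q\to0$ in measure on $I\times\Omega$.** For each potential, $\Sigma$ and $G(0,0)$ are analytic maps of the upper half-plane into itself. By Fatou's theorem, both have finite nontangential limits at almost every $\xi$. At such a point $\rho$ has a finite limit, and the limit $\Sigma_*$ of $\Sigma$ differs from $v_0$. Cauchy's estimate on the disc of radius $\eta/2$ about $z$ gives $\eta\,\partial_z\Sigma\to0$.

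Where $\operatorname{Im}\Sigma_*=0$, we have $q\le4\rho\to0$.

Where $\operatorname{Im}\Sigma_*>0$, we have $\theta\to0$. The functions $\alpha(s)$ and $\rho(s)$ converge uniformly to their values $\alpha_*(s)$ and $\rho_*(s)$ at $\Sigma_*$. The infimum in (13) may be restricted to $|b|\le2$, so

$$\gamma\longrightarrow\min_b\int|\alpha_*(s)+b|^2\rho_*(s)\,w(ds).$$

This limit is positive, because $\alpha_*$ is injective, $\rho_*>0$, and $w$ is not a point mass. Propositions 1 and 3 give $\gamma M\to0$ in $L^1(I\times\Omega)$. Hence $M$, and with it $q=\rho M$, tends to zero in measure on this set as well.

It remains to exclude contributions to $\mathbb Eq$ from rare events.

**Step 2: transmission through a hyperplane.** Fix $\varepsilon>0$ and put $\ell=\lceil\varepsilon/\eta\rceil$. Let $P_+$, $P_0$ and $P_-$ project onto $\{x_1\ge1\}$, $\{x_1=0\}$ and $\{x_1\le-\ell\}$. The operator $T=P_+UP_-$ is a contraction.

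The uniformly bounded random operators that are covariant under translations parallel to the hyperplane form a von Neumann algebra. It carries the normal semifinite trace

$$\operatorname{Tr}B=\sum_{n\in\mathbb Z}\mathbb E\,B(n\mathbf e_1,n\mathbf e_1),$$

where $\mathbf e_1$ is the first coordinate vector. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the associated trace and Hilbert–Schmidt norms. Translation invariance gives

$$\|T\|_2^2=4\eta^2\,\mathbb E\sum_x(x_1-\ell)_+|g(x)|^2. \tag{20}$$

Let $G_+$ be the resolvent of the restriction of $H$ to $\{x_1\ge1\}$. The resolvent identity gives

$$T=-2iB_1B_2,\qquad B_1=\sqrt\eta\,G_+P_+AP_0,\qquad B_2=\sqrt\eta\,P_0GP_-.$$

With $\rho^+=\operatorname{Im}G_+(\mathbf e_1,\mathbf e_1)$, we have

$$\|B_1\delta_0\|^2=\rho^+,\qquad \|B_2^*\delta_0\|^2\le q/\varepsilon^2,\qquad \int\rho^+d\xi=\pi.$$

Given $\delta,R>0$, let $\Pi$ project onto the sites of the hyperplane at which the translates of $q$ and $\rho^+$ satisfy $q\le\delta$ and $\rho^+\le R$. Then

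$$\|B_1\Pi B_2\|_1\le\|B_1\Pi\|_2\|\Pi B_2\|_2\le\sqrt{R\delta}/\varepsilon.$$

Let $Q$ be the range projection of $B_1(P_0-\Pi)$. By polar decomposition, $\operatorname{Tr}Q\le\operatorname{Tr}(P_0-\Pi)$. Now $T=QT-2i(1-Q)B_1\Pi B_2$ and $\|T\|\le1$, so

$$\|T\|_2^2\le\|T\|_1\le\mathbb P(q>\delta)+\mathbb P(\rho^+>R)+2\sqrt{R\delta}/\varepsilon.$$

Integrate over $I$. The second term contributes at most $\pi/R$. Let $\eta\to0$ using Step 1, then $\delta\to0$, and then $R\to\infty$. We obtain

$$\int_I\|T\|_2^2\,d\xi\longrightarrow0. \tag{21}$$

**Step 3: the second moment.** Applying (2) twice, with $\|[X,J]\|=2$, gives $\|X^2g\|\le10\eta^{-2}\|g\|$. For every $n>0$,

$$\eta^2x_1^2\le4\eta^2\ell^2+2n\eta\,(|x_1|-\ell)_++n^{-2}\eta^4x_1^4.$$

Indeed, the first term covers $|x_1|\le2\ell$, the third covers $|x_1|\ge n/\eta$, and the second covers the rest. Multiply by $\eta|g(x)|^2$, sum over $x$, and take expectations. Reflection symmetry and (20) give

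$$\mathbb Eq\le\big(4(\varepsilon+\eta)^2+100n^{-2}\big)\,\mathbb E\rho+n\|T\|_2^2.$$

By (21), $\limsup_{\eta\to0}\int_I\mathbb Eq\,d\xi\le\pi(4\varepsilon^2+100n^{-2})$. Since $\varepsilon$ and $n$ are arbitrary, the limit is zero.

Finally, $\mathbb Eq\le4\,\mathbb E\rho$, and $\mathbb E\rho/\pi$ is the Poisson integral of a fixed probability measure. Hence $\int_{|\xi|>L}\mathbb Eq\,d\xi\to0$ as $L\to\infty$, uniformly in $\eta\le1$. Equation (7) gives $F(\eta)\to0$, and (6) finishes the proof. ∎

## E Proof of Theorem 2: Logarithmic rate

**Lemma 1 (Phase spreading).** *Suppose $w$ has a density. Let $B>0$ and $0\le w_1\le\min(w,B)$, and put $\rho_1=\int\rho(s)w_1(s)\,ds$. Then*

$$\gamma\ge\frac{\rho_1^5}{2(4\pi B)^4}. \tag{22}$$

*In particular, write $\Sigma=s_0+i\tau$. If $w\ge B$ on $[s_0,s_0+\tau]$ or on $[s_0-\tau,s_0]$, then $\gamma\ge c_*B$ for an absolute constant $c_*>0$.*

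*Proof.* The map $s\mapsto\alpha(s)$ is injective into the unit circle, with speed $2\rho(s)$. It carries $\rho w_1\,ds$ to a measure of mass $\rho_1$ whose density with respect to arc length is at most $B/2$.

On the circle, $|\alpha+b+c\bar\alpha|=|\alpha-\zeta_1||\alpha-\zeta_2|$ for some $\zeta_1,\zeta_2\in\mathbb C$. A disc of radius $\delta$ meets the circle in length at most $2\pi\delta$. For $\delta=\rho_1/(4\pi B)$, the discs about $\zeta_1$ and $\zeta_2$ together carry mass at most $\rho_1/2$. Outside them, $|\alpha+b+c\bar\alpha|^2\ge\delta^4$. This proves (22).

For the last claim, take $w_1$ to be $B$ times the indicator of the interval, so that $\rho_1=\pi B/4$. ∎

To prove the theorem, choose $L$ with $\|H\|\le L-1$ almost surely. Since $q=\eta^3\|GJG\delta_0\|^2$, the energies $|\xi|>L$ contribute at most $C\eta^3$ to (7). On $[-L,L]$, Hölder's inequality and $M\le4$ give

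$$\int_{-L}^L\mathbb E[\rho_wM]\,d\xi\le(8L)^{4/5}\Big(\int\mathbb E[\rho_w^5M]\,d\xi\Big)^{1/5}.$$

Apply Lemma 1 with $w_1=w$, and then Proposition 3. This yields

$$F(\eta)\le C\big(\eta F'(\eta)\big)^{1/5}+C\eta^3.$$

The function $\phi(u)=F(e^{-u})+e^{-u}$ therefore satisfies $\phi^5\le-C\phi'$ for $u\ge0$. Thus $(\phi^{-4})'\ge4/C$, and $\phi(u)\le C'u^{-1/4}$. Take $u=\log t$ and apply (6). ∎

## F Proof of Proposition 4: Comparison of weights

Constants depend only on $d$ and $w$ unless indicated. Write $\Sigma=s_0+i\tau$. Let $\widetilde G$ be the resolvent with $v_0$ replaced by $-i$. Since $\widetilde G\delta_0=-a/(\Sigma+i)$, the quantity

$$f=\eta^3\|X\widetilde G\delta_0\|^2=\frac{\tau}{|\Sigma+i|^2}\,M$$

does not depend on $v_0$.

Let $\Lambda$ consist of the origin and its neighbors. For $y\in\Lambda$, put $q_y=\eta^3\|XG\delta_y\|^2$ and $\Sigma_y=v_y-1/G(y,y)$. Write $X=(X-y_1)+y_1$ and translate. For any Borel function $0\le\chi\le1$, this gives

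$$\mathbb E[q_y\,\chi(\Sigma_y)]\le2\,\mathbb E[q\,\chi(\Sigma)]+2\eta^2\,\mathbb E\rho. \tag{23}$$

**Step 1: reduction to $f$.** We claim that

$$\rho_w\le C_1\gamma+C_1\frac\tau{|\Sigma+i|^2}. \tag{24}$$

The density $w$ is at most a constant times the Cauchy density $1/(\pi(1+s^2))$. Hence $\rho_w\le C(1+\tau)/|\Sigma+i|^2$, which proves (24) when $\tau\ge1$.

Let $\tau<1$. For $|s-s_0|\le1$, assumption (15) gives

$$|w(s)-w(s_0)-w'(s_0)(s-s_0)|\le C\,\frac{(s-s_0)^2}{1+s_0^2}.$$

The linear term integrates to zero against $\rho(s)$ over this interval. The region $|s-s_0|>1$ contributes at most

$$2\tau\int\frac{w(s)\,ds}{1+(s-s_0)^2}\le\frac{C\tau}{1+s_0^2}.$$

Thus $\rho_w\le\pi w(s_0)+C\tau/(1+s_0^2)$.

On one of the two intervals in Lemma 1, the linear term is nonnegative. There $w\ge w(s_0)-C\tau^2/(1+s_0^2)$, so the lemma gives

$$w(s_0)\le\gamma/c_*+C\tau^2/(1+s_0^2).$$

Since $|\Sigma+i|^2\le4(1+s_0^2)$, we obtain (24). Multiplying by $M$ and taking expectations gives

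$$\mathbb Eq\le C_1\mathbb E[\gamma M]+C_1\mathbb Ef. \tag{25}$$

**Step 2: large energies.** Applying $X$ to $G(H-z)\delta_0=\delta_0$ gives

$$|v_0-z|^2q\le2d\sum_{y\sim0}q_y.$$

If $|v_0|\le1$, then $|v_0-\Sigma|\le2|\Sigma+i|$, so $q\ge f/4$. This event has positive probability and is independent of $f$. For $|\xi|>L\ge2$, (23) now gives

$$\mathbb Ef\le CL^{-2}\big(\mathbb Eq+\eta^2\,\mathbb E\rho\big).$$

Fix $L$ so that $C_1CL^{-2}\le1/2$. Since $\mathbb Eq\le4/\eta$ is finite, (25) proves the proposition for $|\xi|>L$.

**Step 3: bounded energies.** Let $|\xi|\le L$, and condition on the potentials outside $\Lambda$. Write $\mathbb E_\Lambda$ for the conditional expectation. For $\zeta\in\mathbb C^\Lambda$ with all $\operatorname{Im}\zeta_x\le0$, let $G^\zeta$ be the resolvent with potential $\zeta$ on $\Lambda$. It equals its transpose, has norm at most $1/\eta$, and is analytic in $\zeta$ up to the boundary. Taking imaginary parts in the resolvent equation gives

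$$\operatorname{Im}G^\zeta(y,y)=\eta\|G^\zeta\delta_y\|^2+\sum_{x\in\Lambda}|\operatorname{Im}\zeta_x|\,|G^\zeta(x,y)|^2. \tag{26}$$

Let $\Gamma$ correspond to $\zeta=(-i,\dots,-i)$, and put $\beta_y=\operatorname{Im}\Gamma(y,y)$. By (26), $0<\beta_y\le1$. The equation

$$1=(-i-z)\Gamma(0,0)+\sum_{y\sim0}\Gamma(y,0),$$

together with Cauchy–Schwarz and (26), gives

$$\beta_0\ge(|z+i|^2+2d)^{-1}\ge(L^2+4+2d)^{-1}. \tag{27}$$

We first find an event on which $\beta_y$ controls $\Sigma_y$. The function $(-iG^\zeta(y,y))^{-1/2}$ is analytic, with argument in $(-\pi/4,\pi/4)$. Its real part is positive and harmonic in each variable. The average of that real part over independent Cauchy variables is therefore at most its value at $(-i,\dots,-i)$. Since $w$ is dominated by the Cauchy density,

$$\mathbb E_\Lambda|v_y-\Sigma_y|^{1/2}\le C\beta_y^{-1/2}.$$

By Markov's inequality, there is $R=R(d,w)$ for which the event

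$$\mathcal G=\big\{|v_y|\le R\ \text{ and }\ |v_y-\Sigma_y|\le R/\beta_y\ \text{ for all }y\in\Lambda\big\}$$

has conditional probability at least $1/2$. On $\mathcal G$,

$$\beta_y\le\frac{1+2R}{1+|\Sigma_y|}. \tag{28}$$

Next fix any $v'\in[-R,R]^\Lambda$. The resolvent identity gives

$$\widetilde G\delta_0=\big(1+(v'_0+i)\widetilde G(0,0)\big)G^{v'}\delta_0+\sum_{y\sim0}(v'_y-v_y)\,\widetilde G(y,0)\,G^{v'}\delta_y.$$

By (26) and symmetry, $|\widetilde G(0,0)|\le1$ and $|\widetilde G(y,0)|^2\le\operatorname{Im}\widetilde G(y,y)$. By (15), $(1+s^2)w(s)$ is also dominated by the Cauchy density. The Poisson formula in the variables $v_x$, $x\sim0$, gives

$$\mathbb E_\Lambda\big[(1+v_y^2)\operatorname{Im}\widetilde G(y,y)\big]\le C\beta_y.$$

Apply $X$ to the resolvent identity, take squared norms, and average over $v$. Using (27) for the term at the origin, we get

$$\mathbb E_\Lambda f\le C\sum_{y\in\Lambda}\beta_y\,q_y(v').$$

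The left side does not depend on $v'$. Average $v'$ over $\mathcal G$ with respect to the law of the potential, and use (28). Then remove the conditioning and use (23):

$$\mathbb Ef\le C_2\,\mathbb E\Big[\frac{\rho_wM}{1+|\Sigma|}\Big]+C_2\eta^2\,\mathbb E\rho. \tag{29}$$

Put $R'=2C_1C_2$. The region $|\Sigma|>R'$ contributes at most $\mathbb Eq/(2C_1)$ to the right side of (29). On $|\Sigma|\le R'$, Lemma 1 gives

$$\gamma\ge c_*\min_{|s|\le2R'}w(s)>0,$$

while $\rho_w\le\pi\|w\|_\infty$. Thus $\rho_w\le C\gamma$ there, and

$$C_1\mathbb Ef\le\tfrac12\mathbb Eq+C\,\mathbb E[\gamma M]+C\eta^2\,\mathbb E\rho.$$

Inserting this in (25) proves the proposition for $|\xi|\le L$. ∎

## G Proof of Theorem 3: Power law

Integrate Proposition 4 in $\xi$. By (7), (14) and $\int\rho\,d\xi=\pi$,

$$F(\eta)\le C\eta F'(\eta)+C\eta^2\qquad(0<\eta\le1).$$

Hence $\phi(\eta)=F(\eta)+\eta^2$ satisfies $\eta\phi'\ge\kappa\phi$ for some $\kappa\in(0,1]$. The function $\eta^{-\kappa}\phi(\eta)$ is therefore nondecreasing on $(0,1]$. Since $\phi(1)\le3$, we get $F(\eta)\le3\eta^\kappa$. Equation (6) gives $r^2(t)\le6d\,t^{2-\kappa}$ for $t\ge1$. ∎
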